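\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\FK}{\widehat{1_K}}

\title{Near-Minimax Robust Optimization of Bounded Objectives\\ under Uniform Input Noise on Planar Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust Bayesian Optimization, each query is displaced by unobserved input noise, and the goal is to maximize the expected value of the objective. The guarantees of Yang et al.\ (2023) require a smooth objective. We ask what is achievable when the objective is only bounded. For additive noise that is uniform on any planar convex body, we determine the minimax robust (simple) regret after $n$ queries up to logarithmic factors. It is $W(v_n)$, where $W(v)$ is the area covered by the caps of area at most $v$, and $nv_n^2W(v_n)\asymp1$. The exponent is $1/3$ for polygons and $1/4$ for the disc, and explicit bodies realize every value in between. For each planar body, we also show that the standard information-gain guarantee is polynomially worse than this rate, whichever kernel is used to contain the class. In every dimension $d$, uniform noise on a smooth, positively curved convex body gives minimax cumulative regret $\Theta(n^{(d+1)/(d+2)})$, and additive noise permits sublinear minimax regret exactly when it has a density.
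\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) is used when evaluating an objective is expensive. In manufacturing and robotics, the evaluation often does not happen at the requested input. Yang et al.~\cite{yang} give the example of a drone that is sent to a location, drifts to an unobserved nearby point, and reports a measurement from there. The quantity to maximize is then the average of the objective over the input noise.

Existing guarantees for this problem rest on smoothness of the objective. Oliveira et al.~\cite{oliveira} assume that it lies in a Reproducing Kernel Hilbert Space (RKHS) and bound the regret through the information gain. The AIRBO algorithm of~\cite{yang} uses a kernel built from the Maximum Mean Discrepancy (MMD). For i.i.d.\ input noise, its regret is shown to be sublinear when the base kernel has more than $d(d+1)$ derivatives and the MMD is estimated accurately. The authors suggest richer kernel families as a next step. Sharper kernel bounds are known~\cite{vakili,li,janz}, and Ma and Scarlett~\cite{ma} show that they are nearly optimal over RKHS balls.

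A second approach lets the averaging supply the regularity. Krishnamurthy et al.~\cite{krish} compete with smoothed actions for arbitrary bounded losses, but their learner knows where the function was evaluated. When this point is hidden and the noise is uniform on a convex body, the averaged objective is still Lipschitz. Discretization~\cite{kleinberg} then gives error $n^{-1/4}$ in the plane, whatever the body. For a rectangle there is also a bounded mixed derivative, the classical setting of hyperbolic cross approximation~\cite{dtu}. We know of no earlier result that determines the rate as a function of the body.

In this work, we find this function in the plane, up to logarithmic factors. It is governed by the \emph{wet part} of the body, which also controls random polygons~\cite{bl}. We construct an estimator adapted to the caps of the body (Sec.~\ref{sec:method}) and prove a nearly matching lower bound for all algorithms. We then show that no choice of kernel brings the information-gain guarantee down to this rate (Sec.~\ref{sec:theory}). The examples in Sec.~\ref{sec:examples} realize every exponent from $1/4$ to $1/3$.

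\section{Problem Formulation}

We first define the minimax problem and then recall the form of the kernel guarantees.

\subsection{Optimization with Hidden Input Noise}

Let $\X=[0,1]^d$ and let $f:\R^d\to[-1,1]$ be an unknown Borel function. At step $t$, the learner selects $x_t\in\X$ and observes only
\[
y_t=f(x_t+\xi_t)+\zeta_t,\qquad \xi_t\sim P_0,\quad \zeta_t\sim\mathcal N(0,\sigma^2).
\]
All noise variables are independent. The learner may randomize, and knows $P_0$, $\sigma\ge0$ and the budget $n$. The \emph{robust objective} is $F(x)=\E f(x+\xi)$. After $n$ steps, the learner reports an outcome $\hat x\in\X$. The minimax \emph{robust regret} and \emph{cumulative regret} are
\[
r_n^*=\inf_{\rm alg}\sup_f\E\Big[\sup_\X F-F(\hat x)\Big],\qquad
R_n^*=\inf_{\rm alg}\sup_f\E\sum_{t=1}^n\Big[\sup_\X F-F(x_t)\Big].
\]
These are the criteria used in the experiments and in the theory of~\cite{yang}, respectively. Reporting a uniformly chosen query shows that $R_n^*\ge nr_n^*$.

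A convex body is a compact convex set with nonempty interior, and $|K|$ is its volume. Constants $c,C>0$ may change between lines and depend only on $P_0$ and $\sigma$.

\subsection{Information-Gain Guarantees}

Any positive semidefinite kernel on the input distributions, including the MMD kernel, induces a kernel $k$ on $\X$. With $\mathbf K_n=[k(x_i,x_j)]_{i,j\le n}$ and $\lambda=1+2/n$ as in~\cite{yang}, its maximum information gain is
\[
\gamma_n=\sup_{x_1,\dots,x_n\in\X}\tfrac12\log\det(\mathbf I+\lambda^{-1}\mathbf K_n).
\]
Suppose $\|F\|_k\le b$ and the total noise has constant order. The average-regret bound of~\cite{yang} is then at least of order
\begin{equation}\label{eq:ig}
(1+b)\sqrt{\gamma_n/n}.
\end{equation}
The sharper bounds of~\cite{vakili,li} have this form up to logarithmic factors.

\section{Proposed Method}\label{sec:method}

\subsection{Measuring the Input Uncertainty}

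\begin{asm}\label{asm}
The dimension is $d=2$, and $P_0$ is uniform on a convex body $K$.
\end{asm}

No symmetry or boundary smoothness is required.

\begin{defi}
A \emph{cap} is the intersection of $K$ with a closed half-plane. The \emph{wet part} at level $v$ is the union of all caps of area at most $v$, and $W(v)$ is its area. We set
\[
v_n=\inf\{v>0: nv^2W(v)\ge1\},\qquad \epsilon_n=W(v_n).
\]
\end{defi}

The rest of $K$ is known as the floating body~\cite{bl,sw}.

\subsection{Estimating the Robust Objective}

We estimate $F(x)$ by a weighted average of nearby observations. For a weight function $w$, the bias is at most $\|1_K-w*1_K\|_1/|K|$, and the variance is governed by $\|w\|_2^2$. We let $w$ retain a frequency $\omega$ when a cap with normal $\pm\omega$ and depth $1/|\omega|$ has area at least about $v$. Appendix~\ref{app:filter} makes this precise and proves the following.

\begin{lem}\label{lem:filter}
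Under Assumption~\ref{asm}, let $v>0$ be sufficiently small, $L=\log(1/v)$ and $W(v)L\le\delta\le1$. There is a real continuous function $w$, supported in $[-\delta,\delta]^2$, with
\[
\|1_K-w*1_K\|_1\le CLW(v),\qquad \|w\|_2^2+\|w\|_\infty\le \frac{CLW(v)}{\delta v^2}.
\]
\end{lem}

Take $v=v_n$, and let $\partial(x)$ be the distance from $x$ to the boundary of $\X$. The algorithm has three steps.
\begin{enumerate}
\item Draw $x_1,\dots,x_n$ independently from the density $q(x)\propto1/\max\{\partial(x),v\}$ on $\X$.
\item For each \emph{candidate} $x\in\epsilon_n\mathbb Z^2\cap\X$ with $\partial(x)\ge2\epsilon_nL$, let $w_x$ be the function of Lemma~\ref{lem:filter} with $\delta=\partial(x)/2$. Compute
\[
\tilde F(x)=\frac1n\sum_{t=1}^n\frac{w_x(x_t-x)}{q(x_t)}\,y_t.
\]
\item Report a candidate that maximizes $\tilde F$.
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

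Our main result shows that no algorithm improves on this one by more than a power of $\log n$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, for every $\sigma\ge0$ and all sufficiently large $n$,
\[
\frac{c\,\epsilon_n}{\log n}\le r_n^*\le C\epsilon_n(\log n)^{3/2}.
\]
The algorithm of Sec.~\ref{sec:method} attains the upper bound. The lower bound implies $R_n^*\ge cn\epsilon_n/\log n$.
\end{thm}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The hard objectives place one oscillating piece along each of $N$ caps of area about $v$. At one location, all pieces align with the boundary of the noise region and create a peak of height about $Nv$. Their frequency supports are disjoint, so the squared $L^2$ norm of the robust objective is only $O(Nv^3)$.

The next theorem limits what a richer kernel family can achieve. It is proved in Appendix~\ref{app:kernel}.

\begin{thm}[Limit of information-gain guarantees]\label{thm:kernel}
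Let Assumption~\ref{asm} hold and let $n$ be sufficiently large. Let $k$ be any positive semidefinite kernel on $\X$ such that $\|F\|_k\le b$ for every $f$ with $|f|\le1$. Then
\[
(1+b)\sqrt{\frac{\gamma_n}{n}}\ \ge\ \frac{c\sqrt{W(n^{-1/2})}}{\log n}\ \ge\ \frac{c'\epsilon_n^{3/4}}{\log n}.
\]
Both $k$ and $b$ may depend on $n$. The constants and the threshold on $n$ depend only on $K$.
\end{thm}

\textbf{Remark.} Since $\epsilon_n$ is polynomially small, \eqref{eq:ig} exceeds $r_n^*$ by a polynomial factor for every planar convex body. The theorem concerns this guarantee. It does not bound the actual regret of a Gaussian process algorithm, and it does not cover misspecified analyses such as~\cite{maran}.

Two simpler results hold in every dimension (Appendix~\ref{app:general}).

\begin{thm}\label{thm:general}
Let $d\ge1$ and $\sigma\ge0$.
\begin{enumerate}
\item[(i)] For arbitrary $P_0$, let $s$ be the mass of its part singular to Lebesgue measure. Then $\lim r_n^*=\lim R_n^*/n=2s$.
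\item[(ii)] If $P_0$ is uniform on a convex body $K\subset\R^d$, then for all sufficiently large $n$,
\[
cn^{-1/3}\le r_n^*\le R_n^*/n\le Cn^{-1/(d+2)}.
\]
If $\partial K$ is $C^\infty$ with positive Gaussian curvature, then also $r_n^*\ge cn^{-1/(d+2)}$.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec:examples}

\textbf{Polygons and the disc:} A polygon has $W(v)\asymp v\log(1/v)$, and a disc has $W(v)\asymp v^{2/3}$~\cite{bl}. Their rates therefore differ polynomially, however many sides the polygon has.

\textbf{Intermediate bodies:} For $a>0$, let $K_a$ be the convex hull of the origin and the points $(j^{-a},j^{-2a})$, $j\ge1$. Appendix~\ref{app:example} shows that $W(v)=v^{(3a+2)/(3a+3)}$ up to a logarithmic factor. As $a$ varies, the regret exponent in Table~\ref{tab} takes every value in $(1/4,1/3)$.

\textbf{Noise on a curve:} If the noise is uniform on a circle, Theorem~\ref{thm:general}(i) shows that the minimax regret does not tend to zero.

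\begin{table}[h]
\centering
\caption{Robust regret for bounded objectives in the plane, up to logarithmic factors.}\label{tab}
\begin{tabular}{lccc}
\toprule
Noise region & Lipschitz upper bound & Lower bound on \eqref{eq:ig} & Minimax rate\\
\midrule
Polygon & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/3}$\\
$K_a$ & $n^{-1/4}$ & $n^{-(3a+2)/(12a+12)}$ & $n^{-(3a+2)/(9a+8)}$\\
Disc & $n^{-1/4}$ & $n^{-1/6}$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

For additive input noise with a density, robust optimization needs no smoothness of the objective. For uniform noise on a planar convex body, the wet part determines the best robust regret up to logarithmic factors, and the guarantee \eqref{eq:ig} cannot reach it.

Our results have three limits. Theorem~\ref{thm:main} leaves a logarithmic gap. For cumulative regret, our lower bound covers every planar body, but our only upper bound is $O(n^{3/4})$. Finally, we do not prove the wet-part formula for $d\ge3$. Our Fourier estimate uses the monotonicity of the normal angle along a convex curve, which is specific to the plane.

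\appendix

\section{Caps and Fourier Estimates}

Assumption~\ref{asm} holds throughout this appendix. Write $e_\theta=(\cos\theta,\sin\theta)$, $e_\theta^\perp=(-\sin\theta,\cos\theta)$ and $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$.

\subsection{Counting Frequencies with the Wet Part}

A \emph{top point} for $\theta$ maximizes $x\cdot e_\theta$ over $K$. For $\omega=e_\theta/h$, the cap of $\omega$ is
\[
\{x\in K:\ \omega\cdot x\ge\max_{y\in K}\omega\cdot y-1\}.
\]
We call $h$ its depth and write $A(h,\theta)$ or $A(\omega)$ for its area. Homothety about a top point gives
\begin{equation}\label{eq:homo}
A(sh,\theta)\ge s^2A(h,\theta),\qquad 0<s\le1.
\end{equation}
It also shows that a cap of small depth $h$ contains a disc of radius $ch$. Caps of area at most $v$ thus lie within $C\sqrt v$ of $\partial K$. Hence, for small $v$,
\begin{equation}\label{eq:Wcrude}
v\le W(v)\le C\sqrt v.
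\end{equation}

Let $\Omega_v=\{\omega\ne0:A(\omega)\ge v\}$. The next proof combines the classical sweeping-chord computation behind Holditch's theorem with a polarity argument in the spirit of~\cite{afm}.

\begin{lem}\label{lem:count}
For $0<v\le|K|/2$, we have $\frac12W(v)\le v^2|\Omega_v|\le CW(v)$.
\end{lem}

\begin{proof}
Let $h(\theta)$ be the depth of the cap with area $v$ and normal $e_\theta$. Then $|\Omega_v|=\frac12\int_0^{2\pi}h(\theta)^{-2}d\theta$. Write the chord of this cap as $\{p(\theta)e_\theta+se_\theta^\perp:s_-\le s\le s_+\}$. By convexity, $s_+-s_-\le2v/h(\theta)$.

The area of $\{x\in K:x\cdot e_\theta\ge p\}$ has partial derivatives $-(s_+-s_-)$ in $p$ and $\int_{s_-}^{s_+}s\,ds$ in $\theta$. These are continuous while the line meets the interior of $K$. So $p$ is $C^1$, with $p'=(s_++s_-)/2$. The map $(\theta,s)\mapsto p(\theta)e_\theta+se_\theta^\perp$ has Jacobian $|p'-s|$. The union of the chords therefore has area at most
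\[
\int_0^{2\pi}\tfrac14(s_+-s_-)^2d\theta\le2v^2|\Omega_v|.
\]
Now rotate a line about a wet point. The area on one side varies continuously from at most $v$ to at least $|K|/2$. So the point lies on one of the chords, which proves the first inequality.

For the second, let $T$ be the set of wet points $x$ such that $x+E\subset K$ for some origin-centered ellipse $E$ of area $v/64$. The set $2\Omega_v\setminus\Omega_v$ has area $3|\Omega_v|$, and on it $v/4\le A(\omega)<v$ by \eqref{eq:homo}. By John's theorem, each such cap contains an ellipse of area $v/16$. The concentric copy of half the size has area $v/64$ and lies in $T$.

Conversely, if $x\in T$ belongs to the cap of $\omega$, then $\omega\cdot e\le1$ for all $e\in E$. So $\omega$ lies in the polar ellipse, of area $64\pi^2/v$. Integrating over the pairs $(x,\omega)$ gives $3|\Omega_v|v/64\le64\pi^2W(v)/v$.
\end{proof}

By \eqref{eq:homo}, $\sqrt t\,\Omega_{tv}\subset\Omega_v$ for $t\ge1$. Therefore
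\begin{equation}\label{eq:doubling}
W(tv)\le CtW(v)\qquad(t\ge1,\ tv\le|K|/2).
\end{equation}
Together with \eqref{eq:Wcrude}, this gives, for large $n$,
\begin{equation}\label{eq:vn}
nv_n^2\epsilon_n\asymp1,\qquad cn^{-2/5}\le v_n\le Cn^{-1/3},\qquad cn^{-1/3}\le\epsilon_n\le Cn^{-1/6}.
\end{equation}

\subsection{The Angular Scale of a Cap}

Let $\mu$ be the image of arclength on $\partial K$ under the normal angle, taken in $\T=\R/\pi\mathbb Z$. Let $I(\theta,\rho)$ be the open interval with center $\theta$ and radius $\rho$. Define
\[
\rho_h(\theta)=\max\{\rho\le\tfrac1{10}:\rho\,\mu(I(\theta,\rho))\le h\},\qquad V(h,\theta)=\frac{h^2}{\rho_h(\theta)}.
\]
We also write $V(\omega)=V(h,\theta)$ for $\omega=e_\theta/h$. The product of angle and length underlies the boundary decomposition of Seeger and Ziesler~\cite{sz}, and $\rho_h$ is modeled on the critical radius in~\cite{shen}.

By its definition, $\rho_h$ is $1$-Lipschitz in $\theta$, and $\rho_h\ge ch$ for $h\le1$. Also $s\rho_h\le\rho_{sh}\le\rho_h$ for $0<s\le1$, so
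\begin{equation}\label{eq:Vscale}
s^2V(h,\theta)\le V(sh,\theta)\le sV(h,\theta).
\end{equation}

\begin{lem}\label{lem:cap}
Let $h$ be sufficiently small, $\rho=\rho_h(\theta)$ and $\ell=h/\rho$.
\begin{enumerate}
\item[(a)] Both caps of depth $h$ with normals $\pm e_\theta$ have extent at most $3\ell$ along $e_\theta^\perp$, and hence area at most $3V(h,\theta)$.
\item[(b)] After replacing $\theta$ by $\theta+\pi$ if necessary, $A(h,\theta)\ge cV(h,\theta)$. If $\rho<1/10$, the choice can be made so that, in addition, the arc with outer normals in $[\theta-\rho,\theta+\rho]$ has length at least $\ell/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The cap is the convex hull of a boundary arc on which $x\cdot e_\theta$ has total variation at most $2h$. The part with normals in $I(\theta,\rho)$ modulo $\pi$ has length at most $\ell$. On the rest, $x\cdot e_\theta^\perp$ has variation at most $2h\cot\rho\le2\ell$.

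(b) The cap contains a disc of radius $ch$, which settles the case $\rho=1/10$. Otherwise, maximality gives $\mu([\theta-\rho,\theta+\rho])\ge\ell$, so one of the two opposite arcs has length at least $\ell/2$. A subarc of length $\ell/2$ containing a top point lies in the cap and has diameter at least $c\ell$. Its convex hull with the disc has area at least $ch\ell$.
\end{proof}

For small $v$, Lemmas~\ref{lem:count} and~\ref{lem:cap} give the first relation in
\begin{equation}\label{eq:Vint}
|\{V\ge v\}|\asymp\frac{W(v)}{v^2},\qquad \int_{\{V<v\}}V^2\,d\omega\le CW(v)\log(1/v).
\end{equation}
For the second, split into dyadic ranges of $V$. The integral is at most $C\sum_{j\ge0}W(2^{-j}v)$. Now use $W(2^{-j}v)\le\min\{W(v),C\sqrt{2^{-j}v}\}$ and $W(v)\ge v$.

\subsection{One Frequency Tile}

Define $\|\hat g\|_*=\|g\|_1$. This norm dominates the supremum norm. It is invariant under invertible affine changes of $\omega$ and under multiplication by $e^{-i\omega\cdot x}$. For functions supported in a fixed compact subset of $\R^2$, it is at most a constant times the $C^2$ norm, by Cauchy--Schwarz and Plancherel.

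\begin{lem}\label{lem:tile}
Let $h>0$ and $0<\rho\le1/10$. Let $\Psi$ be smooth and supported in $\{1/4\le|\eta_1|\le4,\ |\eta_2|\le1/8\}$. Put $\psi(\omega)=\Psi(h\,\omega\cdot e_\theta,\ h\,\omega\cdot e_\theta^\perp/\rho)$. Then
\[
\|\psi\FK\|_*\le C\|\Psi\|_{C^2}\big(h\,\mu(I(\theta,\rho))+h^2/\rho\big).
\]
\end{lem}

\begin{proof}
Rotate so that $\theta=0$, and set $\eta=(h\omega_1,h\omega_2/\rho)$. Parametrize $\partial K$ counterclockwise by arclength as $x(s)$. Its normal angle $\phi(s)$ is monotone, and $x'(s)=(-\sin\phi,\cos\phi)$ almost everywhere. With $E_s=e^{-i\omega\cdot x(s)}$, the divergence theorem gives
\[
\psi\FK=\frac{ih\Psi(\eta)}{\eta_1}\oint E_s\cos\phi(s)\,ds.
\]
The part with $\phi\in I(0,\rho)$ modulo $\pi$ has norm at most $C\|\Psi\|_{C^2}h\mu(I(0,\rho))$.

The remainder consists of at most two arcs. On each, $z(s)=\rho\cot\phi(s)$ is monotone and lies in $[-1,1]$. Since $\partial_sE_s=i\sin\phi\,(\omega_1-\omega_2\cot\phi)E_s$, such an arc contributes
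\[
\frac{h^2}{\rho}\int M_{z(s)}\,\partial_sE_s\,ds,\qquad M_z=\frac{z\,\Psi(\eta)}{\eta_1(\eta_1-z\eta_2)}.
\]
On the support of $\Psi$ we have $|\eta_1-z\eta_2|\ge1/8$. So $\|M_z\|_*+\|\partial_zM_z\|_*\le C\|\Psi\|_{C^2}$ for $|z|\le1$. Substitute
\[
M_{z(s)}=M_{-1}+\int_{-1}^1 1\{z<z(s)\}\,\partial_zM_z\,dz.
\]
Each set $\{s:z<z(s)\}$ is an interval. The integral of $\partial_sE_s$ over an interval is a difference of two exponentials, each of which preserves $\|\cdot\|_*$. Hence the arc contributes at most $C\|\Psi\|_{C^2}h^2/\rho$.
\end{proof}

Taking $\rho=\rho_h(\theta)$ and $\Psi(1,0)=1$ recovers a form of Podkorytov's pointwise bound~\cite{pod}:
\begin{equation}\label{eq:pointwise}
|\FK(\omega)|\le CV(\omega).
\end{equation}

\section{Proofs of Sections~\ref{sec:method} and~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Put $D=W(v)/v^2$, $m=\lceil2L\rceil$ and $B=30000m/\delta$. Since $\delta\ge W(v)L$ and $W(v)\ge v$, we have $1\le B\le CD$.

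\textbf{Tiles.} For each dyadic $h\le1/(10B)$, the function $\varrho=\max\{\rho_h,Bh\}$ is positive, $1$-Lipschitz and at most $1/10$. Choose a maximal disjoint family of intervals $I(\theta_j,\varrho_j/5000)$ in $\T$, where $\varrho_j=\varrho(\theta_j)$. Then the intervals $I(\theta_j,\varrho_j/2000)$ cover $\T$. The intervals $J_j=I(\theta_j,\varrho_j/2)$ have bounded overlap, because $\varrho_j/2\le\varrho\le3\varrho_j/2$ on $J_j$. Normalizing bump functions gives a smooth nonnegative partition of unity $(\phi_j)$. Here $\phi_j$ is supported in $I(\theta_j,\varrho_j/1000)$, and $|\phi_j^{(i)}|\le C\varrho_j^{-i}$ for $i\le2$.

Combine this with a standard dyadic radial partition:
\[
1=\psi_0+\sum_{h,j}\psi_{h,j},\qquad \psi_{h,j}(\omega)=\kappa(h|\omega|)\phi_j(\arg\omega).
\]
The function $\kappa\ge0$ is supported in $[1/2,2]$, and $\psi_0\ge0$ is a dilated bump supported in $|\omega|\le CB$. We \emph{keep} the tile $(h,j)$ if $V(h,\theta)\ge v$ for some $\theta\in J_j$, and \emph{drop} it otherwise. Let $\hat w_0$ be the sum of $\psi_0$ and the kept tiles. It is even and takes values in $[0,1]$.

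\textbf{Kept tiles.} A tile has area at most $C\varrho_j/h^2$. Suppose it is kept because of $\theta\in J_j$. Then $\varrho_j\le2\varrho(\theta)\le CB\rho_h(\theta)$. The angles $\theta'\in J_j$ within $\rho_h(\theta)$ of $\theta$ have measure at least $c\rho_h(\theta)$. For these angles and $h\le h'\le2h$, we have $V(h',\theta')\ge v/2$. The corresponding frequencies cover area at least $c\rho_h(\theta)/h^2$, and these regions have bounded overlap. By \eqref{eq:Vint},
\[
\sum_{\rm kept}\varrho_j/h^2\le CB|\{V\ge v/2\}|\le CBD.
\]
As $B^2\le CBD$, the support of $\hat w_0$ has area at most $CBD$. Each tile also has $\varrho_j/h^2\ge1$ and $\|\psi_{h,j}\|_*\le C$. Consequently
\begin{equation}\label{eq:w0}
\|w_0\|_2^2+\|w_0\|_\infty+\|w_0\|_1\le CBD\le Cv^{-4}.
\end{equation}

\textbf{Dropped tiles.} Let $|\nu|\le B/1000$. Since $Bh\le\varrho_j$, the shifted tile $\psi_{h,j}(\cdot-\nu)$ satisfies the hypotheses of Lemma~\ref{lem:tile} with $\theta=\theta_j$, $\rho=\varrho_j/4$ and $\|\Psi\|_{C^2}\le C$. Thus
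\[
\|\psi_{h,j}(\cdot-\nu)\FK\|_*\le C\Big(h\mu(I(\theta_j,\varrho_j/4))+\frac{h^2}{\varrho_j}\Big)\le C\int_{J_j}\frac{h^2}{\rho_h(\theta)^2}\,d\theta.
\]
In the last step, the term $h^2/\varrho_j$ is controlled because $\rho_h\le3\varrho_j/2$ on $J_j$. For the other term, we use
\[
\int_{J_j}\frac{h\,d\theta}{\rho_h(\theta)^2}\ge\int_{J_j}\frac{\mu(I(\theta,\rho_h(\theta)))}{\rho_h(\theta)}\,d\theta\ge c\,\mu(I(\theta_j,\varrho_j/4)).
\]
This follows from Fubini's theorem. Indeed, for $\phi\in I(\theta_j,\varrho_j/4)$, every $\theta$ within $\rho_h(\phi)/6$ of $\phi$ lies in $J_j$ and satisfies $|\theta-\phi|<\rho_h(\theta)\le2\rho_h(\phi)$.

For a dropped tile, $V(h,\cdot)<v$ on all of $J_j$. Sum over these tiles, apply \eqref{eq:Vscale} to depths in $[h/2,h]$, and use \eqref{eq:Vint}:
\begin{equation}\label{eq:bias}
\|1_K-(e^{i\nu\cdot x}w_0)*1_K\|_1\le C\sum_h\int_{\{V(h,\theta)<v\}}\frac{V(h,\theta)^2}{h^2}\,d\theta\le C\int_{\{V<v\}}V^2\le CLW(v).
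\end{equation}

\textbf{Localization.} Let $\nu$ be random, with independent coordinates whose density is proportional to $\operatorname{sinc}^{2m}(\delta\nu_i/(2m))$. Here $\operatorname{sinc}t=\sin t/t$. The function $\chi(x)=\E e^{i\nu\cdot x}$ is real, bounded by one, and supported in $[-\delta,\delta]^2$. We have $\operatorname{sinc}t\ge0.8$ for $|t|\le1$, and $|\operatorname{sinc}t|\le1/|t|$. Integrating the tail over $|t|>10$ gives
\[
\mathbb P(|\nu|>B/1000)\le20\cdot64^{-m}\le Cv^5.
\]
Set $w=\chi w_0$. The norm bounds follow from \eqref{eq:w0}. Average \eqref{eq:bias} over $\nu$, using \eqref{eq:w0} on the exceptional event. This gives $\|1_K-w*1_K\|_1\le CLW(v)+Cv\le CLW(v)$. \qed

\subsection{Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

By \eqref{eq:vn}, $L\asymp\log n$ and $D=\epsilon_n/v_n^2\asymp n\epsilon_n^2$. Fix a candidate $x$. The support of $w_x(\cdot-x)$ lies in $\X$, so
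\[
\E\tilde F(x)=\int w_x(u)F(x+u)\,du=\frac1{|K|}\int f(x+z)(w_x*1_K)(z)\,dz.
\]
By Lemma~\ref{lem:filter}, the bias is at most $CL\epsilon_n$.

The normalizing constant of $q$ is at most $CL$. Hence $q\ge c/(L\delta)$ on this support. The weights $U_t=w_x(x_t-x)/q(x_t)$ therefore satisfy $\E U_t^2\le S$ and $|U_t|\le S$, with $S=CL^2D$. It follows that $\E|U_ty_t|^j\le C^jj!\,S^{j-1}$ for $j\ge2$. Bernstein's inequality gives, with probability at least $1-n^{-2}$,
\[
|\tilde F(x)-\E\tilde F(x)|\le C\sqrt{\frac{S\log n}{n}}+\frac{CS\log n}{n}\le C\epsilon_nL^{3/2}.
\]
We take a union bound over the at most $Cn^{2/3}$ candidates.

Finally, $F$ is $C$-Lipschitz because $|K\triangle(K+u)|\le C|u|$. Every point of $\X$ is within $C\epsilon_nL$ of a candidate. So the expected robust regret is at most $C\epsilon_nL^{3/2}$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

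The first step hides a peak at a random location, as in~\cite{kleinberg,scarlett}. Comparing its height with its $L^2$ norm follows the modulus-of-continuity method of~\cite{dl}. We round the objective to $\pm1$, so that the law of an observation depends only on its mean.

\begin{lem}\label{lem:needle}
Let $P_0$ have a density $p$ on $\R^d$. Let $g:\R^d\to[-1,1]$ be Borel and $G(x)=\E g(x+\xi)$. If $G(0)\ge\epsilon\ge n^{-1/2}$ and $\|G\|_2^2\le1/(100n)$, then $r_n^*\ge\epsilon/10$.
\end{lem}

\begin{proof}
Partition $\R^d$ into cubes of side $\tau$. Choose $f$ with values in $\{-1,1\}$ and with the same integral as $g/2$ on each cube. Replacing $p(\cdot-x)$ by its cube averages shows that
\[
\|F-G/2\|_\infty\le C\sup_{|u|_\infty\le\tau}\|p(\cdot+u)-p\|_1,
\]
which tends to zero with $\tau$. For small $\tau$, we thus have $F(0)\ge0.4\epsilon$, $|F|\le0.6$ and $\int_{[-1,1]^d}F^2\le1/(100n)$.

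Fix an algorithm. Let $\mathbb P_z$ be the law of its history and outcome under the objective $f(\cdot-z)$. Let $\mathbb Q$ be the law when the function values are replaced by independent fair signs. The chain rule and data processing give
\[
\mathrm{KL}(\mathbb Q\|\mathbb P_z)\le\sum_t\E_{\mathbb Q}\big[-\tfrac12\log(1-F(x_t-z)^2)\big]\le\sum_t\E_{\mathbb Q}F(x_t-z)^2.
\]
For $z$ uniform on $\X$, the average of the right side is at most $1/100$.

Consider the event $F(\hat x-z)\ge0.2\epsilon$. By Markov's inequality, its average $\mathbb Q$-probability is at most $1/(4n\epsilon^2)\le1/4$. By Pinsker's inequality, its average $\mathbb P_z$-probability is below $1/2$. Outside this event, the regret is at least $0.2\epsilon$.
\end{proof}

The second step constructs the peak.

\begin{lem}\label{lem:peak}
Under Assumption~\ref{asm}, let $v$ be sufficiently small and $L=\log(1/v)$. There are a positive integer $N\ge cW(v)/(vL)$ and a real Schwartz function $g$ with
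\[
\|g\|_\infty\le C,\qquad \int_Kg\ge cNv,\qquad \|\hat g\|_\infty\le Cv,\qquad \|\hat g\|_1\le CN,
\]
and with $|\FK|\le Cv$ on the support of $\hat g$.
\end{lem}

\begin{proof}
\textbf{Selecting the caps.} By \eqref{eq:Vscale}, there is a unique $H(\theta)$ with $V(H(\theta),\theta)=v$. It lies in $[cv,\sqrt v]$. By \eqref{eq:Vint},
\[
\int_\T H^{-2}d\theta=|\{V\ge v\}|\ge cW(v)/v^2.
\]
So for some dyadic $h$, the set $\Theta=\{h/2<H\le h\}$ has measure at least $ch^2W(v)/(v^2L)$. Put $\rho=h^2/v$ and $\ell=h/\rho$, so that $h\ell=v$. On $\Theta$ we have $\rho/4\le\rho_h\le\rho$. In particular, $\rho\le0.4$ and $h\le\ell$.

Take a maximal $20\rho$-separated set $\theta_1,\dots,\theta_N$ in $\Theta$. Then $N\ge cW(v)/(vL)$. Orient each $\theta_j$ as in Lemma~\ref{lem:cap}(b), write $e_j=e_{\theta_j}$, and choose a top point $z_j$.

We claim that any disc of radius $R\ge\ell$ contains at most $CR/\ell$ of the $z_j$. This is clear if $N=1$. Otherwise $20\rho\le\pi/2$, so $\rho<1/10$. Each $z_j$ then lies on a boundary arc of length $\ell/2$ with normals within $\rho$ of $\theta_j$. These arcs overlap only in sets of length zero. The claim follows because a convex curve has length at most $2\pi(R+\ell)$ inside a disc of radius $R+\ell$.

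\textbf{Two profiles.} Fix a Schwartz function $\alpha\ge0$ on $\R$ such that $\alpha\ge1$ on $[-12,12]$ and $\hat\alpha$ is supported in $[-1/10,1/10]$. Define
\[
u_j(t)=\int\alpha(s)\,1_K(z_j+s\ell e_j^\perp+th\,e_j)\,ds.
\]
Then $0\le u_j\le\|\alpha\|_1$, and $u_j(t)=0$ for $t>0$. Lemma~\ref{lem:cap} and \eqref{eq:homo} give
\[
\int_{-1/4}^0u_j\ge A(h/4,\theta_j)/v\ge c_0>0.
\]
Choose a smooth $\beta_0$ with values in $[0,1]$, supported in $[-1/4,0]$, and within $c_0/(2\|\alpha\|_1)$ of $1_{[-1/4,0]}$ in $L^1$. Then $\int\beta_0u_j\ge c_0/2$.

Let $\nabla u(t)=u(t)-u(t-1/4)$ and $\beta_1=\nabla^m\beta_0$. This function agrees with $\beta_0$ on $(-\infty,0]$. Take a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Bernstein's inequality for band-limited functions gives
\[
\|\beta_1*\varphi\|_1\le\|\nabla^m\varphi\|_1\le4^{-m}\|\varphi^{(m)}\|_1\le2^{-m}\|\varphi\|_1.
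\]
Fix $m$ large and set $\beta=\beta_1-\beta_1*\varphi$. Then $\int\beta u_j\ge c_0/4$ for all $j$, and $\hat\beta=0$ on $[-1,1]$. Neither $\alpha$ nor $\beta$ depends on $v$.

\textbf{The function.} Let $g=\sum_jg_j$, where
\[
g_j(x)=\alpha\big((x-z_j)\cdot e_j^\perp/\ell\big)\,\beta\big((x-z_j)\cdot e_j/h\big).
\]
We have $\int_Kg_j=v\int\beta u_j\ge c_0v/4$. Since $h\le\ell$, we also have $|g_j(x)|\le C(1+|x-z_j|/\ell)^{-2}$. Summing over dyadic annuli with the claim gives $\|g\|_\infty\le C$.

Next, $\|\hat g_j\|_\infty\le Cv$ and $\|\hat g_j\|_1\le C$. On the support of $\hat g_j$, we have $|\omega\cdot e_j|\ge1/h$ and $|\omega\cdot e_j^\perp|\le1/(10\ell)$. So $\arg\omega$ is within $\rho/10$ of $\theta_j$ in $\T$, and the supports are disjoint. On each support, $\rho_h(\arg\omega)\ge\rho/4-\rho/10\ge\rho/10$. Hence $V(\omega)\le V(h,\arg\omega)\le10v$, and \eqref{eq:pointwise} completes the proof.
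\end{proof}

To prove the lower bound, apply Lemma~\ref{lem:peak} with $v=v_n$. Let $N_0=c\epsilon_n/(vL)\le N$. Multiply $g$ by $N_0/N$ and by a small constant, so that it is bounded by one. By Plancherel's theorem, its robust objective satisfies
\[
G(0)\ge\frac{c\epsilon_n}{L},\qquad \|G\|_2^2\le C\frac{N_0^2}{N^2}\,Nv^3\le\frac{Cv^2\epsilon_n}{L}\le\frac{C}{nL}.
\]
By \eqref{eq:vn}, Lemma~\ref{lem:needle} applies for large $n$ and gives $r_n^*\ge c\epsilon_n/\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

Put $v=C_0(1+b)/\sqrt n$, with $C_0\ge1$ chosen below. Suppose first that $v$ is too large for Lemma~\ref{lem:peak}, so that $n/(1+b)^2\le C$. The objective $F=1$ gives $k(x,x)\ge b^{-2}$. Repeating one query then yields $2\gamma_n\ge\log(1+n/(3b^2))\ge cn/(1+b)^2$, which suffices.

Otherwise, take $g$ and $N$ from Lemma~\ref{lem:peak}. Parseval's identity gives $\int|\hat g||\FK|\ge cNv$. Let $Y=\{|\FK|\ge c_1v\}$. The complement of $Y$ contributes at most $Cc_1Nv$, and the integrand is at most $Cv^2$. For small $c_1$, it follows that $|Y|\ge cN/v$. By averaging, some translate of $2\pi\mathbb Z^2$ meets $Y$ in points $\omega_1,\dots,\omega_M$ with
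\[
M\ge\frac{cW(v)}{v^2\log n}.
\]
The divergence theorem gives $|\FK(\omega)|\le C/|\omega|$, so $|\omega_j|\le C\sqrt n/C_0$. Let $Q=\lfloor\sqrt n\rfloor$. For large $C_0$, the functions $E_j(x)=e^{i\omega_j\cdot x}$ are therefore orthogonal on the grid $\{0,1/Q,\dots,(Q-1)/Q\}^2$. In particular, $M\le n$.

Let $f=\sum_js_jE_j$ on $\X+K$, with independent fair signs $s_j$, and let $f=0$ elsewhere. Hoeffding's inequality on a net of polynomial size gives $\E\|f\|_\infty^2\le CM\log n$. The robust objective is
\[
F=|K|^{-1}\sum_js_j\FK(-\omega_j)E_j.
\]
Apply the hypothesis to real and imaginary parts. It shows that each $E_j$ lies in the complexified RKHS, and that
\[
cv^2\sum_j\|E_j\|_k^2\le\E\|F\|_k^2\le Cb^2M\log n.
\]
So at least $M/2$ eigenvalues of the RKHS Gram matrix of the $E_j$ are at most $Cb^2v^{-2}\log n$.

Let $S$ be the evaluation operator on the grid. Then $\|S\sum_ja_jE_j\|_2^2=Q^2\|a\|_2^2$. By the min--max principle, the kernel matrix $SS^*$ has at least $M/2$ eigenvalues of size at least $cnv^2/(b^2\log n)\ge c/\log n$. Thus $\gamma_n\ge cM/\log n$, and
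\[
\frac{(1+b)^2\gamma_n}{n}=\frac{v^2\gamma_n}{C_0^2}\ge\frac{cW(v)}{\log^2n}\ge\frac{cW(n^{-1/2})}{\log^2n}.
\]
Finally, \eqref{eq:doubling} and \eqref{eq:vn} give $\epsilon_n\le Cv_n\sqrt n\,W(n^{-1/2})\le C\epsilon_n^{-1/2}W(n^{-1/2})$. This proves the second inequality. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

For $M$ arms with $\tau$-sub-Gaussian rewards and means in $[-1,1]$, the MOSS algorithm has regret at most $39\tau\sqrt{Mn}+2M$~\cite[Theorem 9.1]{ls}. We apply it with $\tau^2=1+\sigma^2$.

(i) The singular part of $P_0$ contributes at most $s$ in absolute value to $F$. The contribution of the absolutely continuous part has a modulus of continuity independent of $f$. For each $\eta>0$, a fixed finite grid therefore contains a point with value at least $\sup_\X F-2s-\eta$. Running MOSS on this grid gives $\limsup R_n^*/n\le2s+\eta$.

Conversely, take a Lebesgue-null Borel set $Z$ with $P_0(Z)=s$. Let $f_z=2\cdot1_{Z+z}-1$, so that $F_z(z)=2s-1$. Run any algorithm on $f\equiv-1$. Given this run, for almost every $z\in\X$, no perturbed query lies in $Z+z$. By Fubini's theorem, also $P_0(Z+z-\hat x)=0$ for almost every $z$. For these $z$, the run on $f_z$ is identical and $F_z(\hat x)=-1$. Averaging over $z$ gives $r_n^*\ge2s$.

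(ii) The function $F$ is $C$-Lipschitz. MOSS on a grid of mesh $h$ has regret at most $C(nh+\sqrt{nh^{-d}}+h^{-d})$. Taking $h=n^{-1/(d+2)}$ proves the upper bound.

For the lower bounds, we use $|\FK(\omega)|\le C|\omega|^{-a}$. This holds with $a=1$ for every convex body, by the divergence theorem. It holds with $a=(d+1)/2$ when the boundary is smooth with positive Gaussian curvature~\cite{herz}.

Fix a unit vector $e$ and a small $h>0$. Let $\Delta u(x)=u(x)-u(x+he)$, with adjoint $\Delta^*$. Set
\[
u=\Delta^d1_K,\qquad g=4^{-d}(\Delta^*)^du.
\]
Then $|g|\le1$. By convexity, $u=1$ on $K\setminus(K-he)$, which has volume at least $ch$. Also $\|u\|_2^2\le C|K\triangle(K-he)|\le Ch$. Hence $G(0)=4^{-d}\|u\|_2^2/|K|\ge ch$. Since $a\le d$,
\[
|\hat G(\omega)|\le C\min\{1,h|\omega|\}^d|\omega|^{-a}|\hat u(\omega)|\le Ch^a|\hat u(\omega)|.
\]
So $\|G\|_2^2\le Ch^{2a+1}$. Lemma~\ref{lem:needle} with $h=cn^{-1/(2a+1)}$ gives both lower bounds. \qed

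\section{The Wet Part of $K_a$}\label{app:example}

Let $v$ be small and $J=v^{-1/(3a+3)}$. We show that $cJv\le W(v)\le CJv\log(1/v)$.

The triangle on three points of the parabola with abscissae $s<t<u$ has area $(t-s)(u-t)(u-s)/2$. So the vertices $j-1,j,j+1$ span a cap of area $\asymp j^{-3a-3}$. For even $j\le cJ$, these caps have disjoint interiors, and each contains a cap of area $v$. This proves the lower bound.

For the upper bound, cover $[0,J^{-a}]$ by $O(J)$ closed intervals of length $v^{1/3}$. Keep the vertices with $j\le J$, together with the leftmost and rightmost vertex above each interval. They span a polygon with $O(J)$ vertices. The rest of $K_a$ lies in $O(J)$ parabolic segments, each of area at most $v$.

Triangulate the polygon. A wet point of $K_a$ that lies in a triangle is also wet for that triangle. By affine invariance and the polygon estimate of~\cite{bl}, each triangle has wet area at most $Cv\log(1/v)$. Summing over the $O(J)$ triangles proves the upper bound. \qed

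\end{document}
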